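# Searching for Redundant Units in High Dimensions

Claude

*Autonomous unpublished manuscript*

A hidden unit fitted to pure noise removes some squared error. Owen (1993) approximated the amount removed at the global optimum, and suspected that real algorithms remove less when the unit is localized. This paper finds how much an algorithm can remove, in Owen's setting of one unit, $d$ spherical Gaussian inputs and the large sample limit. The algorithm may compute without limit, but it is charged for each linear measurement of the noise, such as a value or a partial derivative of the squared error.

For a fixed projection unit with finite Owen index $\delta$, every algorithm making $o(d^3)$ measurements removes at most $(\kappa+o(1))d$ noise variances. The constant $\kappa$ is explicit, $O(d)$ measurements come arbitrarily close to it, and the exponent 3 cannot be raised in general. Thus the algorithmic threshold of spherical spin glasses, known to bound stable algorithms, bounds all algorithms with this budget.

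For a Gaussian radial unit fitted alone, with any given width and a free center, the optimal amount under the same budget is asymptotically $4d$. With $d^k$ measurements, for large fixed $k$, it is $d(\log k+O(\log\log k))$.

## 1 Introduction.

This paper studies how much spurious structure a training algorithm can find when it fits a hidden unit with many inputs to pure noise.

Section 2 defines the units and the algorithms. Section 3 states the main theorem and relates it to earlier work. Section 4 treats Gaussian radial units, however localized. Sections 5 and 6 give examples and conclusions. The proofs are in Section 7.

Owen (1993) attached a number $\delta$ to each type of unit. He argued from the Poisson clumping heuristic that the largest reduction in squared error has a tail about $\delta^{(d-1)/2}$ times that of $\chi^2_{(d)}$. For large $\delta$ this puts the reduction near $d\log\delta$. He cautioned that localized units may be hard to optimize, so that the formula could exaggerate what training really does. There are three reasons to settle the matter.

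The fit that gets reported is the one the algorithm found. A significance threshold based on an unreachable optimum can hide real effects.

A bound for one algorithm is of limited use, because step sizes, restarts and stopping rules are chosen while looking at the data.

The same question arises for spherical spin glasses, where a precise barrier to efficient optimization is conjectured. The published proofs of that barrier assume that the algorithm is stable under perturbations of the noise.

## 2 Units and Searches.

Let the inputs be $X\sim N(0,I_d)$, and suppose that the model $Y=A(X)\beta+\epsilon$ is true, with errors of variance 1. As in Owen (1993), $A$ is empty ($A_0$), constant ($A_C$) or linear ($A_L$). Adding a redundant unit $\omega\phi(X,\theta)$, with $|\theta|=1$ and the best $\omega$, reduces the squared error by $Z(\theta)^2$. In the large sample limit $Z$ is a centered Gaussian process. All our results concern this limit.

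We assume that

$$\operatorname{cov}(Z(\theta),Z(\vartheta))=R(\theta\cdot\vartheta),\qquad R(q)=\sum_{p\ge0}a_pq^p,\quad a_p\ge0,\quad R(1)=1,\quad \delta=R'(1)<\infty, \tag{2.1}$$

where $R$ does not depend on $d$. Such a process is called a mixed spherical spin glass.

For a projection unit $\xi(X\cdot\theta-\rho)$, $a_p$ is proportional to the squared $p$'th orthonormal Hermite coefficient of $\xi(\cdot-\rho)$. The term $p=0$ is dropped for $A_C$, and the terms $p\le1$ for $A_L$. Then $R'(1)$ is the $\delta$ of Owen's formulas (4.3)–(4.5). For a Gaussian radial unit centered at $\rho\theta$, with $A_0$, one has $R(q)=e^{\delta(q-1)}$.

Write $Z(\theta)=\langle g,\psi(\theta)\rangle$, where $g$ is white noise on a Hilbert space $\mathcal F$ and $\psi(\theta)$ is the normalized unit. A **search with $T$ measurements** starts from a random seed independent of $g$. At step $t\le T$ it chooses any $e_t\in\mathcal F$, as a measurable function of the seed and the earlier answers, and is told $\langle g,e_t\rangle$. It then returns $\hat\theta$, and removes squared error

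$$\hat S=Z(\hat\theta)^2 .$$

For any candidate fit $f$, the quantity $\|Y-f\|^2-\|Y\|^2$ is affine in the noise. So evaluating it costs one measurement, a gradient costs $O(d)$, and a Hessian costs $O(d^2)$.

Any component of the noise independent of $Z$ can be put into the seed. Hence only $R$ matters, and we may take

$$\psi(x)=\big(a_p^{1/2}x^{\otimes p}\big)_{p\ge0}. \tag{2.2}$$

This also defines $Z$ inside the sphere.

## 3 The Cubic Barrier.

The function $qR''(q)-R'(q)$ is nondecreasing on $[0,1)$. Let $q_*$ be the supremum of the $q\in[0,1)$ at which it is nonpositive, and define $\kappa$ by

$$\kappa^{1/2}=\big(q_*R'(q_*)\big)^{1/2}+\int_{q_*}^1R''(q)^{1/2}\,dq. \tag{3.1}$$

This is the algorithmic threshold of spin glass theory. Algorithms reaching it were developed by Subag (2021), El Alaoui, Montanari and Sellke (2021) and Sellke (2024). Huang and Sellke (2023, 2025) show that no algorithm can exceed it if its output is Lipschitz in the noise with a dimension-free constant. That covers standard gradient methods run for a bounded number of steps. A long run need not be stable in this sense, nor need a method that branches on what it has seen.

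**Theorem 1.** *Assume (2.1), and let $\varepsilon>0$.*

*(a) There is $c>0$, depending only on $R$ and $\varepsilon$, such that for all large $d$, every search with at most $cd^3$ measurements satisfies*
$$P\big(\hat S>(\kappa+\varepsilon)d\big)\le e^{-cd}.$$

*(b) Some search with $O(d)$ measurements has $P(\hat S>(\kappa-\varepsilon)d)\to1$.*

*(c) For $R(q)=q^3$, some search with $\binom{d+2}{3}$ measurements has $\hat S/d$ converging in probability to a number larger than $\kappa$.*

Part (a) is the new result. Parts (b) and (c) follow from known work, and show that the constant and the exponent in (a) are sharp.

**3.1 Discussion.** Part (a) covers $o(d^2)$ steps of any gradient method, with arbitrary step sizes, momentum, added noise and restarts. It also covers $o(d)$ Newton steps. To leading order, none of these improves on a large constant number of well chosen gradients. For the cubic unit, a search cannot pass $\kappa$ until its budget is a positive fraction of what is needed to read all of $Z$.

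We know of no earlier proof of the bound (3.1) for unrestricted searches with a budget of this size. Addario-Berry and Maillard (2020) prove an analogous query threshold for a Gaussian process on a tree. Simchowitz, El Alaoui and Recht (2018) give query lower bounds for eigenvector problems. Montanari and Zhou (2026) study algorithmic thresholds when the sample size is proportional to $d$.

The proof follows an observer who watches the search and keeps a running estimate of its eventual output. With $o(d)$ nats of extra information, the observer can arrange that the measurements made so far see the output only through a quadratic expansion about that estimate. Cubic terms occupy about $d^3$ dimensions, too many for the search to detect. What remains is a game with random quadratic forms, whose value is at most (3.1).

## 4 Localized Units.

Theorem 1 holds the unit fixed as $d$ grows, while Owen's most noise sensitive units have $\delta$ growing with $d$. For Gaussian radial units we can drop all restrictions on the center.

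Let $\phi=\exp(-|X-c|^2/2\tau^2)$, with $A_0$ and any given $\tau>0$, which may depend on $d$. Put $x=c/(\tau^4+2\tau^2)^{1/2}$. Completing the square gives

$$\operatorname{cov}(Z(x),Z(x'))=e^{-|x-x'|^2/2},\qquad x,x'\in\mathbb R^d. \tag{4.1}$$

The sphere $|x|^2=\delta$ corresponds to Owen's formula (5.1). Now let the search return any $\hat x\in\mathbb R^d$, and put $\hat S=Z(\hat x)^2$. The supremum of $Z$ over $\mathbb R^d$ is infinite.

**Theorem 2.** *Assume (4.1), and let $d\to\infty$.*

*(a) Let $\varepsilon>0$. Every search with $o(d^3)$ measurements has $P(\hat S>(4+\varepsilon)d)\to0$. Some search with $O(d)$ measurements has $P(\hat S>(4-\varepsilon)d)\to1$.*

*(b) There is an absolute constant $C$ such that the following holds for each fixed integer $k\ge8$. Every search with $d^k$ measurements has $\hat S\le d(\log k+C\log\log k)$ with probability tending to 1. Some such search has $\hat S\ge d(\log k-C\log\log k)$ with probability tending to 1.*

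Covariance (4.1) is also a standard prior in Bayesian optimization, so Theorem 2 bounds what any acquisition rule can achieve under that prior.

## 5 Examples.

The constant $\kappa$ may be read as the number of degrees of freedom per input used by a trained unit. A linear unit has $\kappa=\delta=1$.

A Hermite polynomial of degree $p\ge2$ has $R(q)=q^p$. Here $\delta=p$, while $\kappa=4(p-1)/p$.

A Gaussian radial unit at a fixed radius, with $A_0$, has $q_*=\min(1,1/\delta)$. Therefore

$$\kappa=\delta\quad(\delta\le1),\qquad \kappa=\big(2-e^{(1-\delta)/2}\big)^2\quad(\delta\ge1). \tag{5.1}$$

For a crease $(X\cdot\theta-\rho)_+$ with mean square $v$ after projecting out $A$,

$$R''(q)=\frac{e^{-\rho^2/(1+q)}}{2\pi v(1-q^2)^{1/2}}.$$

At $\rho=0$, with $A_L$, this gives $\delta\approx2.75$ and $\kappa\approx2.51$. As $\rho\to\infty$ we have $v\sim(2/\pi)^{1/2}\rho^{-3}e^{-\rho^2/2}$, and the first term of (3.1) vanishes. Substituting $q=1-s/\rho^2$ and using dominated convergence,

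$$\kappa\to(32/\pi)^{1/2}\,\Gamma(3/4)^2\approx4.79,$$

although $\delta\sim\rho^2/2$. In this example the limit in $d$ is taken before the limit in $\rho$.

## 6 Conclusions.

Owen's caution was justified. For Gaussian radial units, the noise found by a search with a polynomial budget is of order $d$ however large $\delta$ is. Below $d^3$ measurements it is asymptotically at most four times what a linear unit finds. For large exponents $k$, a budget of $d^k$ acts roughly like global optimization with $\delta=k$.

The results concern one unit and the large sample limit. With $n$ observations, $n$ measurements reveal all the noise, so no such barrier can hold when $n$ is below the budget. The bounds count measurements and do not address running time once all the noise is known. We have not found the exact constant for budgets of order $d^3$ and above.

## 7 Technical Details.

**7.1 Gaussian Estimates.** An event is *overwhelming* if its complement has probability at most $e^{-cd}$ for large $d$, with $c>0$ not depending on the search. Write $\Pi_V$ for projection on $V$, and $H=Z/d^{1/2}$. We use Gaussian concentration, Dudley's chaining bound and the Sudakov–Fernique inequality, all in Vershynin (2018).

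We may take the $e_t$ orthonormal, enlarging $\mathcal F$ if necessary. Given the seed and the answers, $g$ is then still white noise on the orthogonal complement of the measured subspace.

**Lemma 1.** *Let $V$ be the span of the measurements of a search, or a subspace independent of $g$. Let $F$ be an $L$-Lipschitz map into $\mathcal F$ from a ball of radius $r$ and dimension at most $3d$. For $0<\alpha\le rL$ put $\Lambda=C\alpha(d\log(2rL/\alpha))^{1/2}$, with $C$ a large absolute constant. With probability at least $1-Ce^{-d}$:*

*(i) $|\langle g,\Pi_V(F(x)-F(x'))\rangle|\le\Lambda$ whenever $|x-x'|\le\alpha/L$;*

*(ii) $|\langle g,\Pi_VF(x)\rangle|\le\Lambda$ whenever $|\Pi_VF(x)|\le\alpha$.*

*Proof.* For fixed $f$ and $s$, successive conditioning shows that $\exp(s\langle g,\Pi_Vf\rangle-s^2|\Pi_Vf|^2/2)$ has mean 1. So the linear process $f\mapsto\langle g,\Pi_Vf\rangle$ has sub-Gaussian increments, and chaining gives (i). The same identity gives

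$$P\big(|\langle g,\Pi_Vf\rangle|>u,\ |\Pi_Vf|\le2\alpha\big)\le2e^{-u^2/8\alpha^2}.$$

Apply this on an $\alpha/L$-net with at most $(3rL/\alpha)^{3d}$ points, and use (i) to get (ii). ∎

For Theorem 1(a) we may assume that $R$ is a polynomial. Indeed, since $1-q^p\le p(1-q)$, Sudakov–Fernique bounds the expected supremum of the part of $H$ of degree above $p_0$ by $(\sum_{p>p_0}pa_p)^{1/2}$. For large $p_0$ that part is overwhelmingly small, and its coefficients can be put into the seed. Also (3.1) for the truncated $R$ converges to (3.1) for $R$. We will not use $R(1)=1$.

Through Section 7.5, then, $R$ is a polynomial, and $b(q)=R''(q)^{1/2}$. Apply Lemma 1(i) to $F(x,u)=\psi^{(j)}(x)[u^{\otimes j}]$. Overwhelmingly,

$$x\mapsto d^{-1/2}\langle g,\Pi_V\psi(x)\rangle\ \text{ has derivatives of orders }1,2,3\text{ bounded by }C\text{ on }|x|\le2. \tag{7.1}$$

Here $C$ depends only on $R$. Taking $V=\mathcal F$ covers $H$ itself.

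Let GOE$(w)$ denote a symmetric $d\times d$ matrix with independent centered Gaussian entries, of variance $w/d$ off the diagonal and $2w/d$ on it. Let $\lambda_1\ge\dots\ge\lambda_d$ be the quantiles of the semicircle law on $[-2,2]$. For any fixed tolerance, overwhelmingly every ordered eigenvalue of GOE$(w)$ is within that tolerance of $w^{1/2}\lambda_i$. This follows from Wigner's law, convergence of the extreme eigenvalues and concentration (Anderson, Guionnet and Zeitouni, 2010).

The next lemma is a version of the uniform Hessian estimates of Subag (2021).

**Lemma 2.** *For $\eta>0$ there is $k$ such that, overwhelmingly, for every $|z|\le2$ the $i$'th eigenvalue of $\nabla^2H(z)$ exceeds $b(|z|^2)\lambda_i+\eta$ for at most $k$ indices $i$.*

*Proof.* Fix $z$. On a hyperplane orthogonal to $z$, the Hessian is GOE$(R''(|z|^2))$ with one row and column deleted. By the Hoffman–Wielandt inequality, its ordered eigenvalue vector is a $Cd^{-1/2}$-Lipschitz function of standard Gaussians. Each coordinate has variance $O(1/d)$. So for large $M$ the vector is within Euclidean distance $M$ of its mean, except with probability $e^{-cM^2d}$. At most $(4M/\eta)^2$ coordinates then deviate by more than $\eta/4$.

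Take $M$ large enough for a union bound over a net of $z$'s of small fixed mesh. Interlacing and (7.1) finish the proof. ∎

**7.2 Hints.** Let $x$ be a random unit vector in $\mathbb R^d$ and $\mathcal G$ a $\sigma$-field, both depending on $d$. Put $m=E(x|\mathcal G)$ and $y=x-m$.

A *hint of strength $t$* is $t^{1/2}x+\zeta$, where $\zeta$ is an independent standard Gaussian vector. Several hints carry the same information about $x$ as one hint of the total strength. Call $\mathcal G$ *saturated* if, for every sequence $t=o(d)$, adding a hint of strength $t$ changes $m$ by $o(1)$ in $L^2$.

Hints are Eldan's (2020) stochastic localization, in the form given by El Alaoui and Montanari (2022). The induction in (iii) below is related to the entropy estimates of Latała (2006).

**Lemma 3.** *(i) Along a subsequence, any $\mathcal G$ can be saturated by adding a hint of strength $o(d)$.*

*Now let $\mathcal G$ be saturated and fix $j\ge1$. The following limits hold in $L^2$.*

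*(ii) $E(y^{\otimes j}|\mathcal G)\to0$, and $u\cdot y\to0$ for every bounded $\mathcal G$-measurable $u$.*

*(iii) Let $L$ be a $\mathcal G$-measurable linear map from $(\mathbb R^d)^{\otimes j}$ to a Hilbert space, with deterministic bounds $\|L\|_{\rm op}=O(1)$ and $\|L\|_{\rm HS}^2=o(d^j)$. Then $Ly^{\otimes j}\to0$.*

*Proof.* (i) Let $f_d(s)$ be the value of $E|m|^2$ after a hint of strength $sd$. It is nondecreasing and at most 1. Pass to a subsequence on which $f_d(s)\to f(s)$ for all rational $s>0$. Choose $s_d\to0$ so slowly that $f_d(s_d)\to f(0+)$. Then $f_d(s_d+o(1))-f_d(s_d)\to0$, and this difference is the mean squared change in $m$.

(ii) Let $\Sigma=\operatorname{cov}(x|\mathcal G)\preceq I$. A hint of strength 1 reveals $y+\zeta$. The estimate $\Sigma(y+\zeta)/2$ of $y$ lowers the mean squared error by at least $E\operatorname{tr}\Sigma^2/2$. Hence $E\operatorname{tr}\Sigma^2\to0$, which gives the second claim. If $y'$ is a conditionally independent copy of $y$, then $E(y\cdot y')^2=E\operatorname{tr}\Sigma^2$ and $|E(y^{\otimes j}|\mathcal G)|^2=E((y\cdot y')^j|\mathcal G)$. This gives the first.

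(iii) We use induction on $j$, the case $j=0$ being trivial. Add $j$ hints of strength $t$ to form $\mathcal G'$. They reveal $y_i=y+t^{-1/2}\zeta_i$ for $i\le j$.

For a nonempty $I\subset\{1,\dots,j\}$, define $L_I$ on $(\mathbb R^d)^{\otimes(j-|I|)}$ as follows. Insert each of the $d^{|I|}$ coordinate tensors in the positions $I$, apply $L$, list the results, and divide by $d^{|I|/2}$. Then $\|L_I\|_{\rm op}\le\|L\|_{\rm op}$ and $\|L_I\|_{\rm HS}^2=o(d^{j-|I|})$. By independence of the $\zeta_i$,

$$E\big|L(y_1\otimes\dots\otimes y_j)-Ly^{\otimes j}\big|^2=\sum_{I\neq\emptyset}(d/t)^{|I|}\,E\big|L_Iy^{\otimes(j-|I|)}\big|^2 .$$

Each expectation on the right tends to 0 by induction. So the sum tends to 0 if $t/d\to0$ slowly enough. Since $L(y_1\otimes\dots\otimes y_j)$ is $\mathcal G'$-measurable, it follows that $Ly^{\otimes j}-LE(y^{\otimes j}|\mathcal G')\to0$. Finally, $\mathcal G'$ is saturated and $E(x|\mathcal G')-m\to0$, so $E(y^{\otimes j}|\mathcal G')\to0$ by (ii). ∎

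**7.3 A Quadratic Game.** Fix $\eta>0$. Let $B_*=(R'(q_*)/q_*)^{1/2}$, or $B_*=0$ if $q_*=0$. Put

$$B(q)=\max(b(q),B_*)+\eta,\qquad I(q,q')=\frac12\int_q^{q'}\Big(B+\frac{b^2}{B}\Big).$$

Since $b\le B_*$ on $(0,q_*)$ and $b\ge B_*$ on $(q_*,1)$, integration gives

$$\frac{R'(0)}{2B(0)}+I(0,1)\le\kappa^{1/2}+\eta. \tag{7.2}$$

The left side is the extended Parisi functional used by Huang and Sellke (2025).

The game has a fixed number $K$ of moves and a filtration $\mathcal H_1\subset\dots\subset\mathcal H_{K+1}$. Its rules are as follows.

- The points $z_0,\dots,z_K$ have norm bounded by a constant. The vector $z_0$ and the increments $\Delta_l=z_l-z_{l-1}$ are mutually orthogonal. Write $q_l=|z_l|^2$, $b_l=b(q_l)$, $B_l=B(q_l)$ and $y_l=z_K-z_l$.
- The point $z_0$ and a symmetric matrix $M_0$ with eigenvalues $b_0\lambda_i$ are $\mathcal H_1$-measurable. For $l\ge1$, $z_l$ is $\mathcal H_l$-measurable.
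- Given $\mathcal H_l$, $W_l\sim{\rm GOE}(w_l)$ and $h_l\sim N(0,v_lI/d)$ are independent. They are $\mathcal H_{l+1}$-measurable, and

$$w_l=b_l^2-b_{l-1}^2,\qquad v_l=\int_{q_{l-1}}^{q_l}(b(q)^2-b_{l-1}^2)\,dq. \tag{7.3}$$

The payoff is

$$\Gamma=h_0\cdot y_0+\tfrac12y_0\cdot M_0y_0+\sum_{l=1}^K\big(h_l\cdot y_l+\tfrac12y_l\cdot W_ly_l\big).$$

In an *ordinary* game $h_0=0$. In an *opening* game $z_0=0$, and $h_0\sim N(0,R'(0)I/d)$ is $\mathcal H_1$-measurable and independent of $M_0$.

**Lemma 4.** *Up to any fixed tolerance, overwhelmingly $\Gamma\le I(q_0,q_K)$ in an ordinary game, and $\Gamma\le R'(0)/(2B(0))+I(0,q_K)$ in an opening game.*

*Proof.* All approximations below hold overwhelmingly, to any fixed tolerance.

Put $M_l=M_{l-1}+W_l$. The eigenvalues of $M_l$ are uniformly close to $b_l\lambda_i$. To see this inductively, note that their conditional law depends only on $w_l$ and the eigenvalues of $M_{l-1}$. By Weyl's inequality, the latter may be replaced by those of an independent GOE$(b_{l-1}^2)$, and the sum is then GOE$(b_l^2)$.

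Hence for bounded $B\ge b_l+\eta$, the matrix $B+b_l^2/B-M_l$ is uniformly positive definite, and the Stieltjes transform of the semicircle law gives

$$d^{-1}\operatorname{tr}\,(B+b_l^2/B-M_l)^{-1}\approx1/B. \tag{7.4}$$

Let $\mu_l=B_l+b_l^2/B_l$. Define

$$r_0=h_0,\qquad \tilde r_l=r_l-(\mu_l-M_l)\Delta_{l+1},\qquad r_{l+1}=\tilde r_l+h_{l+1}.$$

Expanding $\Gamma$ and using orthogonality of the increments,

$$\Gamma=\sum_{l<K}\Gamma_l,\qquad \Gamma_l=r_l\cdot\Delta_{l+1}+\tfrac12\Delta_{l+1}\cdot M_l\Delta_{l+1}.$$

Our potential is $U_l=\frac12r_l\cdot(\mu_l-M_l)^{-1}r_l\ge0$. It satisfies the identity

$$\tfrac12\tilde r_l\cdot(\mu_l-M_l)^{-1}\tilde r_l=U_l-\Gamma_l+\tfrac12\mu_l|\Delta_{l+1}|^2. \tag{7.5}$$

Condition on $\mathcal H_{l+1}$, and drop the subscript $l+1$ from $W,h,w,v,B$. Then

$$U_{l+1}=\sup_u\big\{(\tilde r_l+h)\cdot u+\tfrac12u\cdot(M_l+W)u-\tfrac12\mu_{l+1}|u|^2\big\},$$

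and the maximizer is overwhelmingly bounded. On the sphere $|u|=s$, increments of $h\cdot u+\frac12u\cdot Wu$ have variance at most $(v+ws^2)|u-u'|^2/d$. By Sudakov–Fernique, the expected supremum over that sphere can only increase if we replace this process by $h'\cdot u$, with $h'\sim N(0,(v+ws^2)I/d)$.

Write $\mu_{l+1}=\mu'+w/B$, where $\mu'=B+b_l^2/B\ge\mu_l$. Maximizing over all $u$ bounds the expected supremum by

$$\tfrac12\tilde r_l\cdot(\mu'-M_l)^{-1}\tilde r_l+\frac{v+ws^2}{2d}\operatorname{tr}(\mu'-M_l)^{-1}-\frac{ws^2}{2B}.$$

By (7.4) the terms in $s$ cancel. Gaussian concentration on a finite grid of radii, together with $\mu'\ge\mu_l$ and (7.5), gives up to tolerance

$$U_{l+1}\le U_l-\Gamma_l+\tfrac12\mu_l(q_{l+1}-q_l)+\frac{v_{l+1}}{2B_{l+1}} .$$

For $q\in[q_l,q_{l+1}]$ we have $\mu_l\le B(q)+b_l^2/B(q)$ and $B(q)\le B_{l+1}$. So by (7.3) the last two terms total at most $I(q_l,q_{l+1})$. Now sum over $l$. In an ordinary game $U_0=0$. In an opening game $U_0\approx R'(0)/(2B(0))$ by (7.4). ∎

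**7.4 The Observer.** Suppose that Theorem 1(a) fails. By the symmetry $g\to-g$, there are $\varepsilon>0$ and a sequence of searches with $T=o(d^3)$ for which

$$\mathcal S=\{H(\hat\theta)\ge\kappa^{1/2}+\varepsilon\}$$

has probability $e^{-o(d)}$. Let $Q$ be the law conditioned on $\mathcal S$. In this subsection and the next, expectations and $o(1)$ terms refer to $Q$, the latter in probability. We pass to subsequences finitely many times without comment.

Let

$$D(z,x)=\psi(x)-\psi(z)-\psi'(z)[x-z]-\tfrac12\psi''(z)[(x-z)^{\otimes2}]$$

be the remainder after the quadratic expansion at $z$. Let $L$ be a Lipschitz constant for $D$ on $|z|,|x|\le2$, independent of $d$. Fix small $\alpha,\nu>0$ and an integer $J>(L/\alpha)^2$.

The observer knows the seed and starts at $z_0=0$. Stage $i=1,2,\dots$ consists of three steps. The stages are grouped into $J$ consecutive blocks.

1. Measure $H$, its gradient and its Hessian at $z_{i-1}$.

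2. Perform this step only in the first stage of a block. Let $V(s)$ be the span of the observer's measurements so far and the search's $e_1,\dots,e_s$. The observer is told the largest $s\le T$ with
$$|\Pi_{V(s)}D(z_{i-1},\hat\theta)|\le\alpha, \tag{7.6}$$
or $s=0$ if there is none. It then replays the first $s$ measurements of the search.

3. Receive a hint about $\hat\theta$, of strength $t_i=o(d)$, chosen by Lemma 3(i) so that the observer's information $\mathcal G_i$ is saturated. Put $m_i=E(\hat\theta|\mathcal G_i)$. Let $z_i-z_{i-1}$ be the component of $m_i$ orthogonal to $z_1,\dots,z_{i-1}$.

A block ends at the first of its stages, other than the initial one, for which $\lim E|m_i-m_{i-1}|^2\le\nu$. Since $m_i$ is a martingale in the unit ball, a block has at most $2+1/\nu$ stages. So the number of stages is bounded. The span $V_i$ of the observer's measurements through stage $i$ has dimension at most $T+O(d^2)=o(d^3)$.

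The hints and the times $s$ leak information about $g$, but not much. Let $P_0$ be the law under which $g$ and the seed are unconditioned, the hints are pure noise, and the times are independent and uniform on $\{0,\dots,T\}$. The observer uses the same rules under $P_0$, with each $m_i$ extended to a measurable function with values in the unit ball. Under $P_0$ the observer is an ordinary search. Under $Q$,

$$\log\frac{dQ}{dP_0}\le-\log P(\mathcal S)+J\log(T+1)+\sum_i\big(t_i^{1/2}\zeta_i\cdot\hat\theta+t_i/2\big)=o(d).$$

Therefore **every event that is overwhelming under $P_0$ has $Q$-probability tending to 1.**

We record four properties of the observer.

First, the increments of $z_i$ are exactly orthogonal. By Lemma 3(ii), $m_{i'}-m_i$ is asymptotically orthogonal to every bounded $\mathcal G_i$-measurable vector when $i'>i\ge1$. By induction, $z_i-m_i=o(1)$.

Second, for $i\ge1$ and any $\mathcal G_i$-measurable subspace $V$ of dimension $o(d^3)$,

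$$\Pi_VD(z_i,\hat\theta)=o(1). \tag{7.7}$$

Indeed, $D(m_i,\hat\theta)$ is a finite sum of terms $\psi^{(j)}(m_i)[(\hat\theta-m_i)^{\otimes j}]/j!$ with $j\ge3$. The map $\Pi_V\psi^{(j)}(m_i)$ has bounded norm and rank $o(d^3)$, so Lemma 3(iii) applies. This is where the exponent 3 enters.

Third, expand about $m_{i'}$ and use Lemma 3(ii). For $i'\ge\max(i,1)$ this gives

$$E\big(D(z_i,\hat\theta)\,\big|\,\mathcal G_{i'}\big)=D(z_i,z_{i'})+o(1). \tag{7.8}$$

Fourth, the observer finishes. At the first stage $i$ of a block, (7.6) holds for $s=0$ with probability tending to 1. For later blocks this is (7.7) at stage $i-1$. For the first block, $D(0,\hat\theta)$ has degree at least 3 and is orthogonal to $V(0)$.

If the reported $s$ is less than $T$, then (7.6) fails for $V(s+1)$. This subspace is $\mathcal G_i$-measurable, because the seed and the first $s$ answers determine $e_{s+1}$. Comparison with (7.7) gives $|z_i-z_{i-1}|\ge\alpha/L-o(1)$. The squared increments total at most $1+o(1)$, so with probability tending to 1 this does not happen in all $J$ blocks. Once $s=T$ the observer knows $\hat\theta$. Hence its final point is $\hat\theta+o(1)$.

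**7.5 Proof of Theorem 1(a).** Consider one block, and renumber its stages $1,\dots,K$. With $y_l=z_K-z_l$,

$$H(z_K)-H(z_0)=\nabla H(z_0)\cdot y_0+\tfrac12y_0\cdot\nabla^2H(z_0)y_0+d^{-1/2}\langle g,D(z_0,z_K)\rangle. \tag{7.9}$$

We compare this with the payoff of a game played under $P_0$. Below, $C$ depends only on $R$.

*The first two terms.* Suppose that the block is not the first. The gradient and Hessian at the preceding point $z_{-1}$ are $\mathcal G_0$-measurable. Let $M_0$ have the ordered eigenvectors of $\nabla^2H(z_{-1})$ and the eigenvalues $b_0\lambda_i$. Put $h_0=0$.

The vector $y_0$ is asymptotically orthogonal to $\nabla H(z_{-1})$, and to the boundedly many exceptional eigenvectors of Lemma 2. Also $|b_0-b_{-1}|\le C|z_0-z_{-1}|$, because $q_0-q_{-1}=|z_0-z_{-1}|^2$. So by (7.1) the first two terms of (7.9) total at most

$$h_0\cdot y_0+\tfrac12y_0\cdot M_0y_0+\eta|y_0|^2+C|z_0-z_{-1}|+o(1). \tag{7.10}$$

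In the first block take $z_{-1}=0$ and $h_0=\nabla H(0)$, and define $M_0$ as before. The Hessian at 0 is GOE$(R''(0))$ and independent of $h_0$, so (7.10) holds again.

*The remainder.* Put

$$D_l(y)=D(z_{l-1},z_l+y)-D(z_l,z_l+y),$$

so that $D(z_0,z_K)=\sum_{l=1}^KD_l(y_l)$. Each $D_l$ is a quadratic polynomial in $y$. Let $g'_l$ be independent copies of $g$, and put

$$g_l=g-\Pi_{V_l}g+\Pi_{V_l}g'_l.$$

Let $\mathcal H_l$ be generated by $\mathcal G_l$ and all auxiliary variables of index less than $l$. Under $P_0$, given $\mathcal H_l$, $g_l$ is white noise.

For $y$ orthogonal to $z_{l-1}$ and $\Delta_l$, split $\psi(z_{l-1}+\Delta_l+y)$ into parts of degree $i$ in $\Delta_l$ and degree $j$ in $y$. Different parts are orthogonal. The $(i,j)$ parts at $y$ and $y'$ have inner product

$$R^{(i+j)}(q_{l-1})\,|\Delta_l|^{2i}(y\cdot y')^j/(i!\,j!).$$

The vector $D_l(y)$ consists of the parts with $j\le2$ and $i+j\ge3$. Summing over $i$,

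$$\langle D_l(y),D_l(y')\rangle=|D_l(0)|^2+v_l\,y\cdot y'+\tfrac12w_l(y\cdot y')^2,$$

with $v_l,w_l$ as in (7.3). Thus

$$d^{-1/2}\langle g_l,D_l(y)\rangle=c_l+h_l\cdot y+\tfrac12y\cdot W_ly,$$

where $c_l$ is conditionally centered Gaussian with variance $O(1/d)$.

Complete $h_l$ and $W_l$ with independent entries in the at most two missing directions. They then have the conditional laws required in the game. They are $\mathcal H_{l+1}$-measurable, since the quadratic expansions at $z_{l-1}$ and $z_l$ have been measured by stage $l+1$. (For $l=K$, simply adjoin them to form $\mathcal H_{K+1}$.) So Lemma 4 applies under $P_0$.

*The cost of replacing $g$ by $g_l$.* This cost is

$$d^{-1/2}\big\langle g-g'_l,\ \Pi_{V_l}D(z_{l-1},z_K)-\Pi_{V_l}D(z_l,z_K)\big\rangle. \tag{7.11}$$

By (7.7), (7.8) and Jensen's inequality, $\Pi_{V_l}D(z_l,z_K)=o(1)$. For $l\ge2$ the subspace $V_l$ is already $\mathcal G_{l-1}$-measurable, so also $\Pi_{V_l}D(z_{l-1},z_K)=o(1)$. Apply Lemma 1(ii) under $P_0$, with $F=D$ and arbitrarily small fixed thresholds. It shows that these terms contribute $o(1)$ to (7.11).

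The only term left is $\Pi_{V_1}D(z_0,z_K)$. By (7.6), (7.8) and Jensen's inequality, its norm is at most $\alpha+o(1)$. Lemma 1(ii) bounds its contribution by $C\bar\alpha$, where $\bar\alpha=\alpha(\log(1/\alpha))^{1/2}$. Taylor's theorem and (7.1) also bound it by $C|y_0|^3$. The smaller of the two bounds is at most $C\bar\alpha^{1/3}|y_0|^2$.

We have shown that in each block

$$H(z_K)-H(z_0)\le\Gamma+(\eta+C\bar\alpha^{1/3})|y_0|^2+C|z_0-z_{-1}|+o(1).$$

Sum over the blocks. The terms $|y_0|^2$ total $1+o(1)$, and $H(0)=o(1)$. Lemma 4 and (7.2) give

$$H(\hat\theta)\le\kappa^{1/2}+2\eta+C\bar\alpha^{1/3}+C\sum_{\rm blocks}|z_0-z_{-1}|+o(1).$$

The last sum has expectation at most $J\nu^{1/2}+o(1)$. Choose $\eta$ and $\alpha$ small, then choose $J$, and then take $\nu$ small. It follows that $Q(\mathcal S)\le1/2$ for large $d$. This contradicts $Q(\mathcal S)=1$. ∎

**7.6 Proof of Theorem 1(b) and (c).** The search for (b) is a form of the incremental algorithms cited in Section 3. Fix $0=q_0<q_1<\dots<q_K=1$ and $z_0=0$. Measure $\nabla H(z_l)$, and project it off the earlier increments. Step a distance $(q_{l+1}-q_l)^{1/2}$ in that direction, or in any new orthogonal direction if the projection vanishes.

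Splitting by degree as in Section 7.5 shows that the projected gradient is conditionally centered Gaussian. Its variance is $(R'(q_l)-R'(q_{l-1}))/d$ per coordinate, where $R'(q_{-1})$ means 0. The nonlinear part of the change in $H$ over the step is conditionally centered Gaussian with variance $O(1/d)$. So, in probability,

$$H(z_K)\to\sum_{l<K}(q_{l+1}-q_l)^{1/2}\big(R'(q_l)-R'(q_{l-1})\big)^{1/2}.$$

If $a_1=0$, a fine uniform mesh brings this arbitrarily close to $\int_0^1(R'')^{1/2}=\kappa^{1/2}$. If $a_1>0$, start with many steps of $q_{l+1}=R'(q_l)/B_*^2$. These increase to $q_*$, and step $l$ gains $B_*(q_{l+1}-q_l)$. The total approaches the first term of (3.1), and a fine mesh then supplies the second. This proves (b).

For (c), $Z$ is a cubic form with $\binom{d+2}3$ coefficients. Measure them all and maximize. By Auffinger, Ben Arous and Černý (2013) and Subag (2017), $\max H$ converges in probability to about $1.657$. This exceeds $\kappa^{1/2}=(8/3)^{1/2}\approx1.633$. ∎

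**7.7 Proof of Theorem 2.** For (4.1) we may take $\psi(x)=e^{-|x|^2/2}(x^{\otimes j}/\sqrt{j!})_{j\ge0}$, which is 1-Lipschitz. By stationarity, the same representation is available about any center.

**Lemma 5.** *Fix an integer $k\ge1$. Let $\dim V\le2d^k$ and $d^{-k}\le\alpha\le1$. The set $\{x:|\Pi_V\psi(x)|>\alpha\}$ can be covered by $\exp(O(d^{1/2}\log^3d))$ balls of squared radius*
$$\ell(\alpha)=23k+4\log(2/\alpha).$$
*The implied constant depends only on $k$.*

*Proof.* We use a counting argument familiar from statistical query bounds (Blum et al., 1994). Consider vectors of norm at most 1, with pairwise inner products at most $d^{-4k}$ in absolute value, and with projections on $V$ of norm at least $\alpha/2$. For large $d$ there are at most $N=16d^{3k}$ of them. Otherwise $N+1$ of them would have a Gram matrix of norm at most 2, giving $(N+1)\alpha^2/4\le2\dim V$, which is false.

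It follows that the set is covered by $N$ balls of squared radius $G=8k\log d$. We now improve the centers.

For a center $c$, consider the points $x$ of the set for which $y=x-c$ satisfies $\ell(\alpha)<|y|^2\le G$. In the representation about $c$, the part of $\psi(x)$ of degree below $16k$ has squared norm

$$P\big({\rm Poisson}(|y|^2)<16k\big)\le2^{16k}e^{-|y|^2/2}\le\alpha^2/4 .$$

So the remaining part has projection at least $\alpha/2$ on $V$. If $|y\cdot y'|\le d^{-1/4}$, the two remaining parts have inner product at most $d^{-4k}$ in absolute value. A maximal family $y_1,y_2,\dots$ with this pairwise property therefore has at most $N$ members.

Every $y$ under consideration has $|y\cdot y_i|>d^{-1/4}$ for some $i$. Moving the center to one of the points $c\pm d^{-1/4}y_i/G$ then lowers $|x-c|^2$ by at least $d^{-1/2}/G$. After at most $G^2d^{1/2}+1$ such moves, $|x-c|^2\le\ell(\alpha)$. In all, at most $(2N+1)^{G^2d^{1/2}+2}$ centers are generated. ∎

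The covers can be chosen measurably in $V$, by selecting points in a fixed order from a countable dense set and using closed balls.

*Localization.* Consider a search with at most $d^k$ measurements, $k\ge3$, and let it also measure $Z(\hat x)$. Let $V_t$ be the span of its first $t$ measurements. Note that $V_t$ is known before the $t$'th answer arrives.

Fix $\alpha\le1/2$. Put $\alpha_i=2^{-i}\alpha$ for $0\le i\le i_0$, where $i_0$ is the last index with $\alpha_i\ge d^{-k}$. Let $t_i$ be the first $t$ with $|\Pi_{V_t}\psi(\hat x)|>\alpha_i$. Split

$$Z(\hat x)=\sum_t\langle g,e_t\rangle\langle e_t,\psi(\hat x)\rangle$$

at the times $t_{i_0}\le\dots\le t_0$. By Cauchy–Schwarz, the terms with $t<t_{i_0}$ total $O_p(d^{-k/2})$.

For $t_{i+1}\le t<t_i$, the coefficients $\langle e_t,\psi(\hat x)\rangle$ have sum of squares at most $\alpha_i^2$. Moreover $\hat x$ lies in a ball of the cover for $(V_{t_{i+1}},\alpha_{i+1})$. Fix the index $i$, the two times and the index of the ball. Apply Lemma 1(ii) to this stretch of measurements, conditionally on the earlier answers. There are only $e^{o(d)}$ choices, so with probability tending to 1 each stretch contributes at most $C\alpha_i(d\log(k/\alpha_i))^{1/2}$. Summing over $i$,

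$$\big|Z(\hat x)-\langle g-\Pi_{V_{t_0-1}}g,\psi(\hat x)\rangle\big|\le C\alpha\big(d\log(k/\alpha)\big)^{1/2}. \tag{7.12}$$

It remains to bound the inner product in (7.12). Fix a value $t$ of $t_0$ and a ball of the cover for $(V_t,\alpha)$, and condition on the seed and the first $t-1$ answers. Overwhelming bounds will hold for all $e^{o(d)}$ such choices at once.

*Part (a).* Take $k=3$. With $g'$ an independent copy of $g$, the process $\tilde g=g-\Pi_{V_{t-1}}g+\Pi_{V_{t-1}}g'$ is conditionally white noise. The rest of the search is a search on $\tilde g$, because its measurements are orthogonal to $V_{t-1}$.

When $t_0=t$ we have $|\Pi_{V_{t-1}}\psi(\hat x)|\le\alpha$. So by Lemma 1(ii), passing to $\tilde g$ costs at most a constant times the right side of (7.12). By Lemma 1(i), the same is true of moving $\hat x$ radially to the nearest sphere of radius $\alpha,2\alpha,\dots$ about the center of the ball. The number of spheres needed does not depend on $d$.

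On the sphere of radius $r$ the correlation function is $e^{r^2(q-1)}$, which has $\kappa<4$ by (5.1). Theorem 1(a) applies to each sphere. Letting $\alpha$ be small proves the upper bound. The lower bound is Theorem 1(b) on a sphere of large fixed radius.

*Part (b).* Take $\alpha=1/\log k$. The ball has an $\alpha$-net of at most $(3\ell(\alpha)^{1/2}/\alpha)^d$ points. At each of them the inner product in (7.12) is conditionally centered Gaussian with variance at most 1. A union bound, Lemma 1(i) and (7.12) give, with probability tending to 1,

$$d^{-1/2}|Z(\hat x)|\le(\log k+2\log\log k+C)^{1/2}+C(\log k)^{-1/2}.$$

Squaring gives the upper bound.

For the lower bound we may assume that $k$ is large. Measure the $\binom{d+k}k\le d^k$ coefficients of degree at most $k$, and maximize the measured part of $Z$ on the sphere $|x|^2=k/2$. The unmeasured part has variance $P({\rm Poisson}(k/2)>k)\le e^{-k/6}$ there, and contributes $O_p(1)$ at the output.

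By a volume bound, the sphere contains at least $(k/(4\log\log k))^{(d-1)/2}$ points at mutual squared distance at least $2\log\log k$. The measured parts at two such points differ by a Gaussian of variance at least $2-O(1/\log k)$. Sudakov–Fernique comparison with independent variables, followed by concentration, shows that with probability tending to 1 the squared maximum is at least

$$d\,\big(1-O(1/\log k)\big)\log\frac{k}{4\log\log k}\ \ge\ d(\log k-C\log\log k).\qquad∎$$

## References.

Addario-Berry, L. and Maillard, P. (2020). The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.* 2, 77–101.

Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices.* Cambridge University Press.

Auffinger, A., Ben Arous, G. and Černý, J. (2013). Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.* 66, 165–201.

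Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proc. 26th ACM STOC.*

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68.

El Alaoui, A., Montanari, A. and Sellke, M. (2021). Optimization of mean-field spin glasses. *Ann. Probab.* 49, 2922–2960.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176.

Huang, B. and Sellke, M. (2023). Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172.

Huang, B. and Sellke, M. (2025). Tight Lipschitz hardness for optimizing mean field spin glasses. *Comm. Pure Appl. Math.* 78.

Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.* 34, 2315–2331.

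Montanari, A. and Zhou, K. (2026). Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.

Owen, A. B. (1993). Redundant units in high dimensions. Technical Report 432, Department of Statistics, Stanford University.

Sellke, M. (2024). Optimizing mean field spin glasses with external field. *Electron. J. Probab.* 29.

Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Proc. 50th ACM STOC.*

Subag, E. (2017). The complexity of spherical $p$-spin models: a second moment approach. *Ann. Probab.* 45, 3385–3450.

Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.* 74, 1021–1044.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
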